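# On the Rate of Convergence of the Robustness Margin in Wide and Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast gradient descent (GD) moves the decision boundary of a ReLU network to its most robust position. Smorodinsky, Gimpelson and Safran proved a rate of $\Theta(1/\ln t)$ for two neurons with fixed output weights and two training points. We show that the rate depends on the number $L$ of trained layers. On the same sample and at every width, the gap to the optimal robustness margin is $(\kappa+o(1))(\ln t)^{-1/L}$ with $\kappa>0$. At depth two, this holds for almost every initialization from which the normalized margin eventually stays bounded away from zero. Training the output layer therefore slows the rate to $\Theta(1/\sqrt{\ln t})$. At larger depths, it holds almost everywhere on an open set of initializations, and we prove lower bounds of the same order beyond that set. Finally, for Gaussian initialization and any sample that does not span the input space, we give a non-asymptotic lower bound, of order $(\ln t)^{-2/L}$ in late training.

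## 1 Introduction

A classifier keeps changing after it has fitted its training data. In homogeneous networks, gradient flow (GF) converges in direction to a KKT point of a margin maximization problem [6, 8], and in some settings it provably finds an adversarially robust predictor [10]. Such a guarantee is useful only if the limit is approached within a feasible number of iterations.

Smorodinsky, Gimpelson and Safran [15] examined this question for the network $[w_1x+b_1]_+-[w_2x+b_2]_+$ and the *two-point sample* $\{(-1,-1),(1,1)\}$. Their main theorem concerns the exponential loss and step sizes up to $1/2$. It shows that, for almost every initialization of loss below $1/2$, the robustness margin approaches its optimum at rate $\Theta(1/\ln t)$. They expect larger models to be no faster. Their proof enumerates the activation patterns of two neurons, and trains only one layer.

In this paper, we consider networks of arbitrary widths,
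$$\Phi(\theta;x)=W_L\big[W_{L-1}\cdots[W_1\tilde x]_+\cdots\big]_+,\qquad \tilde x=(x,1)\in\mathbb R^{d+1},\tag{1}$$
in which all $L\ge2$ layers are trained. We use $L=1$ to denote a depth-two network with fixed nonzero output weights. Thus $L$ always counts the trained layers. The objective is
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell\big(y_i\Phi(\theta;x_i)\big),\qquad \ell(z)=e^{-z}\ \text{ or }\ \ell(z)=\ln(1+e^{-z}).\tag{2}$$

Our main result, Theorem 5.1, identifies the rate on the two-point sample as $(\kappa+o(1))(\ln t)^{-1/L}$. Its case $L=1$ extends the theorem of [15] to every width, every step size and both losses, with the exact constant. Its other cases show that a gap of $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-L}))$ iterations, compared with $\exp(\Theta(\varepsilon^{-1}))$ in [15]. The reason is that some weights stop receiving gradients but still affect the decision boundary. Their effect fades only as the other weights grow, and with $L$ trained layers these grow like $(\ln t)^{1/L}$.

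For $L\ge3$, the exact rate requires that the trajectory enter an explicit open set. Without this assumption we prove only lower bounds. These hold at every depth and width: of order $(\ln t)^{-1/L}$ under conditions on the first-layer neurons (Theorems 5.2 and 5.3), and of order $(\ln t)^{-2/L}$ for any sample in a proper subspace (Theorem 5.4).

Section 2 gives notation and background. Section 3 identifies the limits of GF, Section 4 describes the dynamics of GD, and Section 5 derives the rates. All proofs are in the appendices.

### 1.1 Related work

**Implicit bias.** We use the results of Lyu and Li [8] and Ji and Telgarsky [6] on GF. Phuong and Lampert [13] identify the limit of two-layer networks on orthogonally separable data. Schechtman and Schreuder [14] study the limit directions of GD on nonsmooth networks under the positive-margin condition of Definition 2.1.

**Rates of convergence.** Logarithmic rates for linear predictors go back to Soudry et al. [16]. Kou, Chen and Gu [7] analyze two-layer networks on nearly orthogonal data, and Nguyen et al. [12] obtain exact asymptotics for two neurons on three points. Like [15], both works fix the output weights.

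**Earlier ideas that we use.** From [15] we take the plan of proving that neurons specialize and then reading the rate from conserved quantities. The use of analyticity to exclude null sets appears there and in [3]. We also use the balancedness of adjacent layers [1, 4], the rank-one structure it implies [5], and the permanence of deactivation on orthogonal inputs [2]. Melamed, Yehudai and Vardi [9] showed that untrained weights orthogonal to the data create adversarial examples in two-layer networks; see also [17]. Theorem 5.4 starts from their observation.

## 2 Preliminaries and Notation

### 2.1 Notation and terminology

GD has iterates $\theta^{(t)}$ and a constant step size $\eta>0$, and takes the derivative of ReLU at $0$ to be $0$. A neuron is *active* on an input if its preactivation is positive. The first layer has width $k$. The robustness margin is
$$\gamma(\theta)=\min_i\,\inf\{\|x-x_i\|:y_i\Phi(\theta;x)\le0\}.$$
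Let $x_+,x_-$ be a closest pair of instances with labels $+1,-1$. No classifier has margin above $\gamma^\star=\|x_+-x_-\|/2$. We define the *gap* as $\Gamma(\theta)=1-\gamma(\theta)/\gamma^\star$. On the two-point sample, $\gamma^\star=1$.

**Definition 2.1.** A trajectory is *separating* if $\liminf_{t\to\infty}\min_i y_i\Phi(\theta^{(t)};x_i)/\|\theta^{(t)}\|^L>0$.

On the two-point sample we replace $\tilde x$ by $\tilde x/\sqrt2$. This loses no generality, since it amounts to multiplying $\theta$ by $2^{1/(2L)}$ and $\eta$ by $2^{1/L}$. The instances become the orthonormal vectors $e_\pm=(\pm1,1)/\sqrt2$, and an input $x$ becomes $\lambda e_++(1-\lambda)e_-$ with $\lambda=(1+x)/2$. We write
$$p=W_1e_+,\qquad q=W_1e_-,\qquad m_\pm=\pm\Phi(\theta;\pm1).$$
At depth two, $a\in\mathbb R^k$ is the vector of output weights. The restriction of a vector $p$ to an index set $A$ is $p_A$.

### 2.2 Background on KKT points

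A GF trajectory is a locally absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. Consider the problem
$$\min\tfrac12\|\theta\|^2\quad\text{subject to}\quad y_i\Phi(\theta;x_i)\ge1\ \text{ for all }i.\tag{3}$$
A feasible $\theta$ is a *KKT point* if it is a nonnegative combination of subgradients of the tight constraints.

**Theorem 2.2** ([8, Theorems 4.3, 4.4 and Appendix A], [6, Theorem 3.1]). *Suppose a GF trajectory has $\mathcal L(\theta(t_0))<\ell(0)/n$. Then the loss remains below this level, and $\|\theta(t)\|=\Theta((\ln t)^{1/L})$. The curve $\theta(t)/\|\theta(t)\|$, $t\ge t_0$, has finite length, and its limit is a positive multiple of a KKT point of (3).*

## 3 GF Converges to Robust Solutions at Every Depth

This section and the next concern the two-point sample. For $L\ge2$, call $\theta$ a *two-path network* if
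$$W_l=H_lH_{l-1}^\top\qquad(1\le l\le L),$$
where $H_0=(e_+,e_-)$, $H_L=(1,-1)$, and each other $H_l=(h_l^+,h_l^-)$ has two nonnegative orthonormal columns. These two columns have disjoint supports, so every two-path network computes
$$\Phi^\star(x)=[\lambda]_+-[1-\lambda]_+.$$
This function has the sign of $x$ and equals $x$ on $[-1,1]$. It is the limit found in [15] for two neurons, and neither width nor depth creates another.

**Theorem 3.1.** *For every $L\ge2$ and all widths, every KKT point of (3) on the two-point sample is a two-path network. Consequently, $\Gamma(\theta(t))\to0$ along every GF trajectory whose loss falls below $\ell(0)/2$.*

The proof, in Appendix C, tracks the $2\times2$ Gram matrices of the hidden representations.

## 4 The Dynamics of GD

### 4.1 Specialization at depth two

Put $\alpha=\frac\eta2|\ell'(m_+)|$ and $\beta=\frac\eta2|\ell'(m_-)|$. At depth two, a step of GD is
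$$p_j\leftarrow p_j+\alpha a_j\mathbf 1_{p_j>0},\qquad q_j\leftarrow q_j-\beta a_j\mathbf 1_{q_j>0},\qquad a_j\leftarrow a_j+\alpha[p_j]_+-\beta[q_j]_+,\tag{4}$$
with the last update omitted when $L=1$. A nonpositive preactivation never changes again. When $L=2$, output weights can change sign, so preactivations need not be monotone. Nevertheless, each neuron either stays bounded or specializes to one instance.

**Proposition 4.1.** *Let $L=2$ and let the trajectory be separating. There are a time $T$ and nonempty sets $A,B$ such that, for $t\ge T$,*
$$a_A>0,\quad p_A>0,\quad q_A\le0,\qquad\qquad a_B<0,\quad q_B>0,\quad p_B\le0.$$
*All other neurons have bounded weights. Moreover,*
$$m_\pm^{(t)}=\ln t+O(\ln\ln t),\qquad \theta^{(t)}/(\ln t)^{1/L}\to\bar\theta,\tag{5}$$
*where $\bar\theta$ is the two-path network with $h_1^+\propto(a_A+p_A)^{(T)}$ and $h_1^-\propto(q_B-a_B)^{(T)}$, extended by zeros.*

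Small steps guarantee separation. Let $\mathcal U$ be the open set of parameters satisfying at least one of the following:

- (U1) $\mathcal L(\theta)<\ell(0)/2$.
- (U2) Some neuron has $a_j>0$ and $p_j>0>q_j$, and another has $a_j<0$ and $q_j>0>p_j$.

Condition (U1) is the hypothesis of [15]. Condition (U2) places no restriction on the loss. It has probability at least $1-2(7/8)^k$ when the two layers are independent and each has i.i.d. centered Gaussian entries.

**Proposition 4.2.** *Let $L=2$. For every compact $\mathcal K\subset\mathcal U$ there is $\eta_0>0$ such that every trajectory starting in $\mathcal K$ with $\eta\le\eta_0$ is separating.*

### 4.2 Dynamics of specialized deep networks

Regard $p_j$ and $q_j$ as weights leaving two input nodes labeled $+$ and $-$. Call $\theta$ *specialized* if its hidden neurons can be labeled $\pm$, with both labels in every hidden layer, so that:

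- weights joining equal labels are positive;
- weights joining opposite labels, the *cross weights*, are negative;
- each output weight has the sign of its neuron's label.

This is a nonempty open set whenever all hidden widths are at least two.

**Proposition 4.3.** *Let $L\ge2$ and $\eta>0$. If $\theta^{(0)}$ is specialized, then so is every iterate, and the cross weights are constant. Moreover, (5) holds with a two-path network $\bar\theta$ that does not depend on the cross weights.*

## 5 Slow Convergence to Robust Solutions

### 5.1 The exact rate

We can now state our main result.

**Theorem 5.1.** *Run GD on the two-point sample, with either loss, any widths and any fixed step size $\eta>0$. Consider the following cases.*

1. *$L=1$, and initially some neuron with $a_j>0$ is active on $+1$ and some neuron with $a_j<0$ is active on $-1$.*
2. *$L=2$, and the trajectory is separating. This includes all trajectories in Proposition 4.2.*
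3. *$L\ge3$, and some iterate is specialized.*

*For almost every initialization in each case, there is $\kappa\in(0,\infty)$ such that*
$$\gamma^\star-\gamma(\theta^{(t)})=\frac{\kappa+o(1)}{(\ln t)^{1/L}}.$$

The proof is in Appendix E.1, where (8) and (9) give $\kappa$ explicitly at depth two. The condition in case 1 is necessary for GD ever to fit the sample. It is implied by (U1), so this case contains Theorem 5.1 of [15].

### 5.2 Lower bounds without specialization

For a lower bound, nothing needs to be known about the activations above the first layer, and the sample can be more general.

**Theorem 5.2.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be affinely independent. Run GD with any $L\ge1$, any widths and any $\eta>0$, from a random initialization that has a density. Let $\mathcal E$ be the event that the trajectory is separating and that each first-layer neuron is either inactive on $x_+$ for all large $t$ or inactive on $x_-$ for all large $t$. Then*
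$$\lim_{\delta\to0}\ \limsup_{t\to\infty}\ \Pr\Big[\mathcal E\ \text{ and }\ \Gamma(\theta^{(t)})\le\delta(\ln t)^{-1/L}\Big]=0.$$
*In particular, almost surely on $\mathcal E$, the gap is not $o((\ln t)^{-1/L})$.*

On the two-point sample, deactivation in the first layer is permanent. The activation condition therefore holds whenever the initial rows $(w_j,b_j)$ of $W_1$ satisfy $b_j\le|w_j|$, whatever the other layers are. Theorem 5.1 shows that the exponent is optimal.

For GF, a single suitable neuron suffices. Let $v_j$ be the $j$th column of $W_2$.

**Theorem 5.3.** *Let $L\ge2$, and let $\theta(t)$ be a GF trajectory on the two-point sample whose loss falls below $\ell(0)/2$. Suppose some first-layer neuron has $q_j<0$ and $p_j>\|v_j\|$ at time $0$. For $\xi<0$, let $\theta^\xi(t)$ be $\theta(t)$ with $q_j$ replaced by $\xi$. Then every $\theta^\xi$ is a GF trajectory, and there is $c>0$ such that, for all $\xi,\xi'<0$,*
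$$\liminf_{t\to\infty}\ (\ln t)^{1/L}\Big(\Gamma(\theta^\xi(t))+\Gamma(\theta^{\xi'}(t))\Big)\ge c\,|\xi-\xi'|.$$
*In particular, the gap is $o((\ln t)^{-1/L})$ for at most one value of $\xi$.*

For example, let all hidden widths be $k$, and let $W_1$ and $W_2$ have independent $\mathcal N(0,1)$ and $\mathcal N(0,2/k)$ entries, respectively. Since $\mathbb E\|v_j\|^2\le2$, each neuron independently meets the condition with probability bounded away from zero. Such a neuron therefore exists with probability $1-e^{-\Omega(k)}$.

### 5.3 A non-asymptotic bound for general samples

Our last result assumes nothing about the trajectory. It applies to every sample with $n<d$ that contains both labels.

**Theorem 5.4.** *Suppose the instances lie in a linear subspace of codimension $\nu\ge1$. Write $W_1=(W,b)$, and let $W^{(0)}$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, independent of the other initial parameters. For any depth, widths, step size, iteration $t$ and $\delta\in(0,1)$, with probability at least $1-\delta^{\nu/2}$,*
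$$\Gamma(\theta^{(t)})\ge\min\left\{\frac12,\ \frac{\delta\nu\sigma^2}{17\,\|W^{(t)}\|_{\rm op}^2}\right\}.$$

Under He initialization, $\sigma^2=2/d$. If $n\le d/2$, the gap is then at least $\min\{1/2,\,1/(34\|W^{(t)}\|_{\rm op}^2)\}$ with probability at least $1-2^{-d/4}$. Along a separating trajectory this bound is $\Omega((\ln t)^{-2/L})$, by Lemma B.2.

## A Notation for the Appendices

We omit time indices when possible, and write $\Delta z=z^{(t+1)}-z^{(t)}$, $\rho=\|\theta\|$, $P=[p]_+$ and $Q=[q]_+$. Positive constants $c,C$ do not depend on $t$ and may change between occurrences. Both losses satisfy $0<\ell''\le|\ell'|\le\ell\le e^{-z}$, and $|\ell'(z)|\sim e^{-z}$ as $z\to\infty$.

Near any point, $\Phi$ is a continuous selection of finitely many polynomials $W_LM_{L-1}\cdots M_1W_1\tilde x$. The *masks* $M_l$ are diagonal $0/1$ matrices, equal to $1$ where the preactivation at that point is positive and to $0$ where it is negative. Clarke subgradients are convex combinations of the gradients of these polynomials.

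On the two-point sample, let $U_l$ and $H_l=[U_l]_+$ be the two-column matrices of preactivations and activations in layer $l<L$. Put $H_0=(e_+,e_-)$ and $H_L=U_L=(m_+,-m_-)$. By backpropagation, any linear combination of subgradients of $m_+$ and $m_-$ has $l$th block $D_lH_{l-1}^\top$, where, for $l<L$,
$$(D_l)_{j\pm}=\begin{cases}0&\text{if }(U_l)_{j\pm}<0,\\ (W_{l+1}^\top D_{l+1})_{j\pm}&\text{if }(U_l)_{j\pm}>0.\end{cases}\tag{6}$$
This applies to KKT points and to GF velocities.

## B Auxiliary Lemmas

The first two lemmas control growth.

**Lemma B.1.** *If $M_t>0$ and $ce^{-M_t}\le\Delta M_t\le C(1+M_t)^Ce^{-M_t}$ for large $t$, then $M_t=\ln t+O(\ln\ln t)$.*

*Proof.* The lower bound forces $M_t$ to increase to infinity. Hence $\Delta M_t\to0$, and eventually $c\le\Delta e^{M_t}\le2C(1+M_t)^C$. Summing gives $c't\le e^{M_t}\le C't(1+M_t)^C$. Taking logarithms gives first $M_t=O(\ln t)$ and then the claim. ∎

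**Lemma B.2.** *On any sample, a separating GD trajectory has $\rho_t=O((\ln t)^{1/L})$.*

*Proof.* For large $t$, the step has norm at most $C\rho^{L-1}e^{-2c\rho^L}\le C'e^{-c\rho^L}$. It is thus bounded, and is at most $C'/t^2$ whenever $\rho_t^L\ge(2/c)\ln t$. Summing from the last time this inequality failed, or from a fixed time if it never fails, gives $\rho_t\le((2/c)\ln t)^{1/L}+O(1)$. ∎

The next lemma lets us discard null sets at any iteration.

**Lemma B.3.** *For affinely independent instances and every $\eta>0$, the preimage of a null set under a GD step is null.*

*Proof.* On the set of parameters with a given activation pattern $M$, the step agrees with the globally analytic map $\theta-\eta\nabla\mathcal L_M(\theta)$, where $\mathcal L_M$ is the loss with those masks fixed. It suffices to find one point of the whole parameter space at which $\|\nabla^2\mathcal L_M\|<1/\eta$. The Jacobian determinant is then a nonzero analytic function, so the map is a local diffeomorphism outside a null set [11].

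For $L\ge3$, the Hessian vanishes at the origin. For $L\le2$, the linear independence of the $\tilde x_i$ lets us take the least-norm $W_1$ with $W_1\tilde x_i=sy_ia$ for all $i$, where we set $a=s\mathbf 1$ if $L=2$. For each instance, either its mask is zero and its loss is constant, or its masked margin is at least $cs$. The derivatives of the margins grow polynomially in $s$. Hence the Hessian tends to zero as $s\to\infty$. ∎

The last lemma converts a bounded change of the weights into a displacement of the decision boundary.

**Lemma B.4.** *For each two-path network $\bar\theta$ there is a linear functional $\Lambda$ with the following property. If $R_t\to\infty$ and $\theta_t/R_t\to\bar\theta$, then for every fixed $\zeta$,*
$$R_t\,\Gamma(\theta_t+\zeta)=(1+o(1))\,\big|R_t^{1-L}\Phi(\theta_t;0)+\Lambda(\zeta)+o(1)\big|.$$
*If $\zeta$ changes only $p$ and $q$, by $\zeta_p$ and $\zeta_q$, then $\Lambda(\zeta)=\frac12\langle h_1^+-h_1^-,\zeta_p+\zeta_q\rangle$.*

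*Proof.* At $(\theta,x)=(\bar\theta,0)$, the preactivation of layer $l<L$ is $(h_l^++h_l^-)/2$. Every mask occurring nearby therefore satisfies $M_lH_l=H_l$. Thus $M_l\bar W_l=\bar W_l$ and $\bar W_{l+1}M_l=\bar W_{l+1}$.

In each term of the product rule, every mask is adjacent to an undifferentiated weight matrix, which absorbs it. So all polynomial pieces have the same differential at $(\bar\theta,0)$, namely that of the network without activations. Let $\Lambda$ be its $\theta$-part. Since $\bar W_L\cdots\bar W_2=(h_1^+-h_1^-)^\top$, the stated formula holds, and the $x$-derivative is $1$.

Put $\vartheta_t=(\theta_t+\zeta)/R_t$. Integrating along a segment gives
$$\Phi(\vartheta_t;0)=R_t^{-L}\Phi(\theta_t;0)+(\Lambda(\zeta)+o(1))/R_t.$$
Also, $\Phi(\vartheta_t;\cdot)\to\Phi^\star$ uniformly on $[-2,2]$, so its zeros there tend to $0$. Its slope tends to $1$ as $t\to\infty$ and $x\to0$. For large $t$ it therefore has exactly one zero in $[-2,2]$, namely $x_t=-(1+o(1))\Phi(\vartheta_t;0)$. The robustness margin is $1-|x_t|$, and the claim follows. ∎

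## C Proof of Theorem 3.1

At a KKT point, $W_l=D_lH_{l-1}^\top$ with $D_l$ as in (6). Put $G_l=H_l^\top H_l$, so that $U_l=D_lG_{l-1}$ and $G_0=I$. For $0<l<L$, the nonnegative columns of $H_l$ are linearly independent. Otherwise one would be a nonnegative multiple of the other, and the outputs could not have opposite signs. So for $l<L$, the matrix $G_l$ is positive definite with nonnegative entries.

*No hidden preactivation is negative.* Let $u=dG_{l-1}$ be a row of $U_l$, and suppose $u_-<0$. By (6), $d_-=0$, so $u$ is $d_+$ times the first row of $G_{l-1}$. This gives $d_+<0$ and $u_+<0$. But then (6) gives $d_+=0$, a contradiction. The case $u_+<0$ is symmetric. Thus $U_l=H_l$, and for all $l\le L$,
$$D_l=H_lG_{l-1}^{-1},\qquad W_l=H_lG_{l-1}^{-1}H_{l-1}^\top.$$
For $0<l<L$, define the symmetric matrix $Z_l=G_{l-1}^{-1}-G_l^{-1}G_{l+1}G_l^{-1}$. By (6), every row $h$ of $H_l$ satisfies
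$$h_\pm>0\ \Longrightarrow\ (hZ_l)_\pm=0.\tag{7}$$

*Every $G_l$ with $l<L$ is diagonal.* If $G_l$ is not diagonal, some row $h$ has two positive entries, so $hZ_l=0$. Another row $h'$ is independent of $h$, and (7) gives $h'Z_lh'^\top=0$. Hence $Z_l=0$, that is,
$$G_{l-1}^{-1}G_l=G_l^{-1}G_{l+1}.$$
This is impossible for $l=L-1$, since $G_L$ has rank one. So $G_0$ and $G_{L-1}$ are diagonal.

Suppose $G_i$ and $G_j$ are diagonal, where $i+1<j<L$, and none between them is. Then $S=G_i^{-1}G_{i+1}$ satisfies $S^{j-i}=G_i^{-1}G_j$, which is diagonal. As a product of two positive definite matrices, $S$ is diagonalizable with positive eigenvalues. It is therefore a polynomial in $S^{j-i}$. This makes $G_{i+1}$ diagonal, a contradiction.

*Normalization.* Up to sign, the KKT multipliers are the entries of $D_L=H_LG_{L-1}^{-1}$. They are nonzero, so both constraints are tight and $H_L=(1,-1)$. The hidden columns have disjoint supports, so (7) shows that the diagonal of $Z_l$ vanishes. Thus, for each sign, the norms $\|h_l^\pm\|$, $0\le l\le L$, form a geometric progression. It begins and ends at $1$. Hence $G_l=I$ for $l<L$, and $\theta$ is a two-path network.

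By Theorem 2.2, suitable positive multiples of $\Phi(\theta(t);\cdot)$ converge to $\Phi^\star$ uniformly on $[-2,2]$. This gives $\Gamma(\theta(t))\to0$. ∎

## D Proofs for Section 4

Call a trajectory *stable* if $\mathcal L\to0$ and $\sum_t\|\Delta\theta\|^2<\infty$. For $L=2$, put $I_j=p_j^2+q_j^2-a_j^2$. The updates (4) give
$$\Delta I_j=(\Delta p_j)^2+(\Delta q_j)^2-(\Delta a_j)^2,$$
$$\Delta(\rho^2)=4(\alpha m_++\beta m_-)+\|\Delta\theta\|^2,\qquad\|\Delta\theta\|\le(\alpha+\beta)\rho.$$

### D.1 Proof of Proposition 4.1

*A separating trajectory is stable.* Eventually $m_\pm\ge c\rho^2>0$, so $\Delta(\rho^2)\ge4c(\alpha+\beta)\rho^2$. If $\rho$ were bounded, these increments would be bounded away from zero. Hence $\rho\to\infty$ and $\mathcal L\to0$. Furthermore,
$$\|\Delta\theta\|^2\le(\alpha+\beta)^2\rho^2\le Ce^{-c\rho^2}\Delta(\rho^2).$$
The increments $\Delta(\rho^2)$ are bounded, so the right side is summable by comparison with an integral. The rest of the proof uses only stability.

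*Classification of neurons.* Stability bounds the steps and each $I_j$. The preactivations are bounded below, because they freeze once they are nonpositive.

Suppose $a_j^{(t)}a_j^{(t+1)}\le0$ for infinitely many $t$. At both ends of each such step, $|a_j|\le|\Delta a_j|$, so the bound on $I_j$ bounds $p_j$ and $q_j$. Between these steps, $a_j$ has constant sign and $p_j,q_j$ are monotone. They are therefore bounded throughout, and so is $a_j$.

Suppose instead that eventually $a_j>0$. Then $q_j$ is eventually nonincreasing, hence bounded, and $p_j$ is eventually nondecreasing. Since $I_j$ is bounded, either the neuron is bounded or $a_j\sim p_j\to\infty$. Let $A$ be the set of neurons of the latter kind. Symmetrically, let $B$ be the set with $-a_j\sim q_j\to\infty$. All other neurons are bounded.

*Specialization.* Neurons outside $B$ contribute at most $O(1)$ to $m_-$, which tends to infinity. So $B\ne\emptyset$. For $j\in B$, eventually $\Delta q_j\le2\beta q_j$, which forces $\sum_t\beta=\infty$. For $j\in A$, eventually $a_j\ge1$, so $q_j$ loses at least $\beta$ per step while it is positive. It thus becomes nonpositive in finite time. By symmetry, $A\neq\emptyset$ and eventually $p_B\le0$. This gives $T$.

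*Growth.* After time $T$, each step multiplies $a_A+p_A$ by $1+\alpha$ and $a_A-p_A$ by $1-\alpha$. Since $\alpha\to0$, the difference stays bounded. With $M=\frac14\|a_A+p_A\|^2$, we get
$$a_A=\sqrt M\,h_1^++O(1),\qquad p_A=\sqrt M\,h_1^++O(1),\qquad m_+=M+O(1).$$
Thus $\Delta M=(2\alpha+\alpha^2)M=\Theta(Me^{-M})$. Lemma B.1 and the same argument for $B$ give (5). ∎

Since (5) implies separation, we have also shown that stable trajectories are separating.

### D.2 Proof of Proposition 4.2

It suffices to prove stability. By a finite covering, we may assume that the same one of (U1) and (U2) holds throughout $\mathcal K$. Constants below depend only on $\mathcal K$, and not on $\eta$. Put $N=1+\rho^2$ and $\vartheta=(a,P,Q)$. Then $\mathcal L=F(\vartheta)$ for the smooth function
$$F(\vartheta)=\tfrac12\ell(\langle a,P\rangle)+\tfrac12\ell(-\langle a,Q\rangle).$$

*One step.* By (4), each coordinate of $\Delta\vartheta$ is the corresponding coordinate of $-\eta\nabla F$ times a number in $[0,1]$. Hence $\langle\nabla F,\Delta\vartheta\rangle\le-\|\Delta\vartheta\|^2/\eta$.

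Suppose $\eta\mathcal LN\le0.1$. Then $\|\Delta\vartheta\|\le\|\Delta\theta\|\le\eta\mathcal L\sqrt N\le0.1/\sqrt N$. Along the segment from $\vartheta$ to $\vartheta+\Delta\vartheta$, the squared norm is at most $N$ and the margins change by at most $0.1$. On this segment, therefore, $\|\nabla^2F\|\le e^{0.1}\mathcal L(N+1)\le1/\eta$. It follows that
$$\Delta\mathcal L\le-\|\Delta\vartheta\|^2/(2\eta).$$

*Induction.* Assume $\eta\mathcal L_sN_s\le0.1$ for all $s<t$. We have $\|\Delta\theta\|=\|\Delta\vartheta\|$ except when a preactivation turns nonpositive. There are at most $2k$ such steps, and each has $\|\Delta\theta\|^2\le\eta\mathcal L_0$. So for small $\eta$,
$$\sum_{s<t}\|\Delta\theta\|^2\le(2k+2)\eta\mathcal L_0\le1.$$
In particular, $\sum_j|I_j|\le C$ up to time $t$.

Let $J=\{j:a_j>0,\ p_j>0\}$. We claim that $\|a_J\|\ge c$ up to time $t$. Under (U2), the first distinguished neuron stays in $J$ and its output weight increases. Under (U1), the decrease of the loss gives
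$$c\le m_+\le\|a_J\|\,\|p_J\|\le\|a_J\|\sqrt{\|a_J\|^2+C}.$$
This proves the claim. Since $\Delta P_J=\alpha a_J$, it gives $\|\Delta\vartheta\|\ge c\alpha$, and symmetrically $\|\Delta\vartheta\|\ge c\beta$.

As the loss is bounded, $\alpha+\beta\ge c\eta\mathcal L$; for the logistic loss this uses $|\ell'|=1-e^{-\ell}$. Hence $\Delta\mathcal L\le-c\eta\mathcal L^2$. Using also $z|\ell'(z)|\le1$, we obtain
$$\mathcal L_t\le(\mathcal L_0^{-1}+c\eta t)^{-1},\qquad N_t\le N_0+1+4\eta t.$$
So $\mathcal L_tN_t\le C$, and the induction closes when $\eta\le0.1/C$. These bounds then hold for all $t$, and prove stability. ∎

### D.3 Proof of Proposition 4.3

On input $e_+$, exactly the neurons labeled $+$ are active. Let $\omega=(V_1,\dots,V_L)$ be the positive weight blocks of this subnetwork, so that $m=m_+=V_L\cdots V_1$. Its update is $\Delta\omega=\alpha\nabla m\ge0$, where $\alpha=\Theta(e^{-m})$. The other subnetwork behaves in the same way after its output weights are negated. The cross weights neither change nor affect the updates. So specialization persists, and it suffices to analyze $\omega$.

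*Growth.* Put $u=\alpha\|\nabla m\|^2/m$. Since $m$ is a polynomial with nonnegative coefficients, $\Delta m\ge um$. Euler's identity gives $\|\nabla m\|\ge Lm/\|\omega\|$, and hence $\|\Delta\omega\|\le u\|\omega\|/L$. So $m/\|\omega\|$ is nondecreasing, which gives $\|\omega\|\le Cm$ and $\|\nabla m\|\ge c$. Consequently,
$$\|\Delta\omega\|\le Cm^{L-1}e^{-m},\qquad ce^{-m}\le\Delta m\le Cm^{2L-2}e^{-m}.$$
By Lemma B.1, $m=\ln t+O(\ln\ln t)$. In particular, $\sum_t\|\Delta\omega\|^2<\infty$.

*Rank-one structure.* The first-order terms in the update of $V_lV_l^\top-V_{l+1}^\top V_{l+1}$ cancel, so these matrices stay bounded. Taking traces shows that $R=\|V_1\|\to\infty$. Define nonnegative unit vectors by $h_0=1$ and $h_l=V_lh_{l-1}/\|V_lh_{l-1}\|$. We claim that
$$V_l=Rh_lh_{l-1}^\top+O(1),\qquad V_lV_l^\top=R^2h_lh_l^\top+O(1).$$
Both are exact for $l=1$. If they hold for $l$, then $V_{l+1}^\top V_{l+1}=R^2h_lh_l^\top+O(1)$. This gives $\|V_{l+1}h_l\|^2=R^2+O(1)$ and $V_{l+1}(I-h_lh_l^\top)=O(1)$, which imply both claims for $l+1$. It follows that $m\sim R^L$ and $\nabla m=R^{L-2}(\omega+O(1))$.

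*Convergence.* With $g=\alpha R^{L-2}$, we have $\omega^{(t+1)}=(1+g_t)\omega^{(t)}+O(g_t)$. Put $\Pi_t=\prod_{s<t}(1+g_s)$. The increments of $\omega^{(t)}/\Pi_t$ are $O(1/\Pi_t-1/\Pi_{t+1})$, so $\omega^{(t)}=\Pi_t\omega_\infty+O(1)$ for some $\omega_\infty$. Since $\|\omega^{(t)}\|\to\infty$, the direction of $\omega^{(t)}$ converges. Together with the rank-one structure and $R\sim(\ln t)^{1/L}$, this proves (5). ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

In each case we express $\kappa$ through an iterate $\theta^{(T)}$, and show that $\kappa=0$ confines this iterate to one of finitely many null sets. Lemma B.3 and a countable union over $T$ then complete the proof.

**Case 1.** Let $A=\{j:a_j>0,\ p_j^{(0)}>0\}$ and $B=\{j:a_j<0,\ q_j^{(0)}>0\}$. If $\sum_t\alpha$ were finite, $m_+$ would be bounded and $\alpha$ would be bounded away from zero, a contradiction. So $\sum_t\alpha=\infty$, and likewise $\sum_t\beta=\infty$. By (4), from some time $T$ on, the neurons active on $+1$ and on $-1$ are exactly those of $A$ and of $B$.

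Then $\Delta m_+=\alpha\|a_A\|^2$, so $m_+\to\infty$ and $\Delta e^{m_+}\to\frac\eta2\|a_A\|^2$. Hence $m_+=\ln(\frac\eta2\|a_A\|^2t)+o(1)$, and similarly for $m_-$. It follows that $\Phi/\ln t\to\Phi^\star$ uniformly on $[-2,2]$. For large $t$ and $|x|\le1/2$,
$$\Phi(\theta^{(t)};x)=\lambda\big(m_++\langle a_B,p_B\rangle\big)-(1-\lambda)\big(m_--\langle a_A,q_A\rangle\big).$$
The gap is the absolute value of the zero of this affine function, whose slope in $x$ is $\ln t+O(1)$. The claimed rate follows with
$$\kappa=\frac12\left|\ln\frac{\|a_A\|^2}{\|a_B\|^2}+\langle a_A,q_A^{(T)}\rangle+\langle a_B,p_B^{(T)}\rangle\right|.\tag{8}$$
For each $A,B$, this vanishes only on a hyperplane.

**Case 2.** Take $A,B,T$ from Proposition 4.1. Let $\zeta$ consist of the frozen coordinates $q_A,p_B$, with zeros elsewhere. Then
$$\Phi(\theta^{(t)}-\zeta;0)=\tfrac12(m_+-m_-)+O(1)=O(\ln\ln t).$$
Apply Lemma B.4 with $\theta_t=\theta^{(t)}-\zeta$ and $R_t=\sqrt{\ln t}$. It gives the rate with
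$$\kappa=\frac12\left|\frac{\langle a_A+p_A,\,q_A\rangle}{\|a_A+p_A\|}-\frac{\langle q_B-a_B,\,p_B\rangle}{\|q_B-a_B\|}\right|,\tag{9}$$
evaluated at time $T$. The expression inside the absolute value is a nonconstant affine function of $q_A$. By Fubini's theorem, its zero set is null.

**Case 3.** Let $\theta^{(T)}$ be specialized, and let $\zeta$ consist of its cross weights. By Proposition 4.3,
$$\Phi(\theta^{(t)}-\zeta;0)=\tfrac12(m_+-m_-)=O(\ln\ln t).$$
Lemma B.4 with $R_t=(\ln t)^{1/L}$ gives the rate with $\kappa=|\Lambda(\zeta)|$. The functional $\Lambda$ does not depend on $\zeta$. It has a nonzero coefficient on the cross weight $q_j$ whenever $h_{1,j}^+>0$. So for each labeling, the set where $\kappa=0$ is null by Fubini's theorem. ∎

### E.2 Proof of Theorem 5.2

Here $p=W_1\tilde x_+$ and $q=W_1\tilde x_-$. Fix integers $T\ge3$ and $K\ge1$, and a partition $A,B$ of the first layer. Let $\mathcal E'$ be the event that
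$$q_A^{(t)}\le0,\qquad p_B^{(t)}\le0,\qquad\|\theta^{(t)}\|\le K(\ln t)^{1/L}\qquad\text{for all }t\ge T.$$
By Lemma B.2, these countably many events cover $\mathcal E$. Finitely many cover it up to arbitrarily small probability, so it suffices to prove the limit for each $\mathcal E'$.

*Coordinates that GD does not read.* Describe $W_1$ by its values on a basis containing all the $\tilde x_i$. Write $\theta=(\xi,\chi)$, where $\xi=(q_A,p_B)$. While $\xi\le0$, the gradient does not depend on $\xi$. Fix $\chi^{(T)}$. By induction, among trajectories in $\mathcal E'$, neither $\chi^{(t)}$ nor $\xi^{(t)}-\xi^{(T)}$ depends on $\xi^{(T)}$.

Fix $t\ge T$, and put $\tau_0=(\ln t)^{-1/L}$ and $\varepsilon=\delta\tau_0$. Let $S$ be the set of values of $\xi^{(t)}$ on these trajectories for which $\Gamma(\theta^{(t)})\le\varepsilon$. It is a translate of the corresponding set of values of $\xi^{(T)}$. So it lies in a ball whose radius is independent of $t$ and $\chi^{(T)}$.

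*A change of weights that imitates a change of input.* With $\chi^{(t)}$ fixed, consider the one-parameter group
$$\psi_\tau(q_A,p_B)=(q_A+\tau p_A,\ e^\tau p_B).$$
For $0<\tau\le1$, put $r_-=\tau/(e^\tau-1)$ and $r_+=r_-+\tau=e^\tau r_-$. The network with $\psi_\tau\xi$ on input $r_-\tilde x_++\tilde x_-$ has first-layer preactivation $r_+p+q$. So does the network with $\xi$ on input $r_+\tilde x_++\tilde x_-$. Their outputs therefore agree.

Parametrize the segment from $x_-$ to $x_+$ by $[-1,1]$. Up to positive scaling, the two inputs are the points $s_\pm=(r_\pm-1)/(r_\pm+1)$. The bounds $r_+\ge1+\tau/2$ and $r_-\le1-\tau/3$ give $s_+\ge\tau/6$ and $s_-\le-\tau/6$. A network with gap at most $\varepsilon$ is positive on $(\varepsilon,1]$ and negative on $[-1,-\varepsilon)$. Therefore
$$S\cap\psi_\tau S=\emptyset\qquad\text{for }6\varepsilon<\tau\le1.$$

*Packing.* The sets $\psi_{7\varepsilon i}S$, for integers $0\le i\le1/(7\delta)$, are thus pairwise disjoint. Each has volume at least that of $S$. For $0\le\tau\le\tau_0$, the norm bound in $\mathcal E'$ shows that $\psi_\tau$ moves points of $S$ by at most a constant. All these sets therefore lie in a ball of constant radius, and $\operatorname{vol}(S)\le C\delta$.

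Now integrate over the bounded range of $\chi^{(T)}$. The values of $\theta^{(T)}$ for which $\mathcal E'$ holds and $\Gamma(\theta^{(t)})\le\varepsilon$ have Lebesgue measure at most $C\delta$, uniformly in $t\ge T$. By Lemma B.3, $\theta^{(T)}$ has a density. Hence their probability tends to zero with $\delta$, uniformly in $t$. The last assertion of the theorem follows from Fatou's lemma. ∎

### E.3 Proof of Theorem 5.3

On the half-space $q_j<0$, the loss does not depend on $q_j$. So $q_j$ is constant, and every $\theta^\xi$ is a GF trajectory. By Theorems 2.2 and 3.1, $\theta(t)/R_t$ tends to a two-path network, where $R_t=\rho/\sqrt{2L}=\Theta((\ln t)^{1/L})$. Lemma B.4 and the triangle inequality give
$$\liminf_{t\to\infty}R_t\big(\Gamma(\theta^\xi)+\Gamma(\theta^{\xi'})\big)\ge\tfrac12|h_{1,j}^+-h_{1,j}^-|\,|\xi-\xi'|.$$
Since $q_j$ is constant, $h_{1,j}^-=0$. It remains to show that $p_j/\rho$ has a positive limit.

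Write the velocity as in (6), with $D_2=(d^+,d^-)$. Almost everywhere,
$$\dot W_2=D_2H_1^\top,\qquad\dot p_i=\langle d^+,v_i\rangle\ \text{ if }p_i>0,\qquad\dot q_i=\langle d^-,v_i\rangle\ \text{ if }q_i>0.\tag{10}$$
While $p_j>0$, we have $\dot v_j=p_jd^+$, so $p_j^2-\|v_j\|^2$ is a positive constant. Thus $p_j$ stays bounded away from zero, and $p_j>\|v_j\|$ at all times.

*Change of time.* Once both margins are positive, Euler's identity shows that $\rho$ has a continuous positive derivative. Use $s=\ln\rho$ as time, with primes for derivatives, and rescale $D_2$ so that (10) still holds. Let hats denote division by $\rho$. By Theorem 2.2, $r(s)=\|\hat\theta'\|$ is integrable. Since $\theta'/\rho=\hat\theta+\hat\theta'$, the first equation of (10) becomes $\hat W_2=D_2\hat H_1^\top+O(r)$.

The limit of $\hat H_1$ has rank two. So for large $s$, the matrix
$$E=(E^+,E^-)=\hat W_2\hat H_1(\hat H_1^\top\hat H_1)^{-1}$$
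is bounded and satisfies $E'=O(r)$ and $D_2=E+O(r)$. Put $K=E^\top E$. Multiply the last two equations of (10), divided by $\rho$, by $\hat P_i$ and $\hat Q_i$ respectively. For every $i$, this gives
$$(1-K_{++})\hat P_i^2=K_{+-}\hat P_i\hat Q_i+O(r)=(1-K_{--})\hat Q_i^2+O(r).$$
For $i$ in the support of $h_1^+$, $\hat P_i$ has a positive limit and $\hat Q_i\to0$. Hence $|1-K_{++}|\le o(1)|1-K_{--}|+O(r)$. The support of $h_1^-$ gives the same inequality with the signs exchanged. Together they yield $K_{++}=1+O(r)$.

*Growth of neuron $j$.* Put $\phi=\langle E^+,v_j\rangle/p_j$. It is bounded, and
$$\phi^2\le K_{++}=1+O(r),\qquad(\ln p_j)'=\phi+O(r),\qquad\phi'=1-\phi^2+O(r).$$
By the first relation, the negative part of $1-\phi^2$ is integrable. By the third, the partial integrals of $1-\phi^2$ are bounded. So $1-\phi^2$ and $\phi'$ are integrable, and $\phi$ tends to $1$ or $-1$. The limit $-1$ would force $p_j\to0$, which is impossible. Therefore $1-\phi$ is integrable, and $\ln p_j-s=\ln(p_j/\rho)$ has a finite limit. ∎

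### E.4 Proof of Theorem 5.4

Let the columns of $V\in\mathbb R^{d\times\nu}$ be an orthonormal basis of the orthogonal complement of the subspace. The matrix $\Xi=WV$ never changes and does not affect the updates. It has i.i.d. $\mathcal N(0,\sigma^2)$ entries and is independent of the remaining parameters. Condition on those parameters.

Put $x_0=(x_++x_-)/2$, $f=(x_+-x_-)/(2\gamma^\star)$ and $u=W^{(t)}f$. The vector $u$ does not depend on $\Xi$. If $u=0$, then $x_+$ and $x_-$ have the same output and $\Gamma=1$. Otherwise, let
$$\varepsilon=\min\big\{1/2,\ \delta\nu\sigma^2/(17\|u\|^2)\big\}.$$

Suppose that $\Xi$ and $\Xi+u\tau^\top$ both give gap at most $\varepsilon$, where $\tau\in\mathbb R^\nu$. For $z\in\mathbb R^\nu$, put $s=\langle\tau,z\rangle/2$. The first network at $x_0+sf+Vz$ and the second at $x_0-sf+Vz$ have the same first-layer preactivations, and hence the same output. These points are at distance $((\gamma^\star-s)^2+\|z\|^2)^{1/2}$ from $x_+$ and $x_-$, respectively. The common output cannot be both positive and negative, so one of the two robustness margins is at most this distance. Minimizing over $z$ gives
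$$1-\varepsilon\le(1+\|\tau\|^2/4)^{-1/2}.$$
Since $\varepsilon\le1/2$, it follows that $\|\tau\|^2\le24\varepsilon$.

Condition further on the projection of the columns of $\Xi$ onto $u^\perp$. For the gap to be at most $\varepsilon$, the vector $\Xi^\top u/\|u\|\sim\mathcal N(0,\sigma^2I_\nu)$ must lie in a set of diameter at most $\sqrt{24\varepsilon}\,\|u\|$. The unit ball of $\mathbb R^\nu$ has volume at most $(2\pi e/\nu)^{\nu/2}$. By the isodiametric inequality, the probability is at most
$$(2\pi\sigma^2)^{-\nu/2}\Big(\frac{2\pi e}{\nu}\Big)^{\nu/2}\big(6\varepsilon\|u\|^2\big)^{\nu/2}=\Big(\frac{6e\,\varepsilon\|u\|^2}{\nu\sigma^2}\Big)^{\nu/2}\le\delta^{\nu/2},$$
because $6e<17$. The theorem follows from $\|u\|\le\|W^{(t)}\|_{\rm op}$. ∎
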